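# Generic Hölder Stability of Mathematical Programs with Monotone Stochastic Equilibrium Constraints and Applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a leader with $n$ variables who minimizes a Lipschitz function subject to a stochastic variational inequality over the solution set of a stochastic cone system. The decision sets are compact and convex. The cone system is jointly convex, is Lipschitz in the leader's decision and satisfies Slater's condition. The follower's expected mapping is one block of a continuous monotone mapping of both decisions. Equilibria may be nonunique, the closed convex cone is arbitrary, and no differentiability, growth or strong regularity is assumed. We prove that, for almost every affine term $a+Bx$ in the variational inequality, the feasible set and the optimal value are Hölder continuous at the true probability measure with every exponent below $1/(n+2)$. No exponent above $1/(n+2)$ is valid in this class, and generic constant terms alone do not suffice. The proof rests on a quantitative theorem of Ewald–Larman–Rogers type for monotone mappings. We give applications to sample average approximation and to bilevel programs.

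**Key words.** Stochastic equilibrium constraints, generic stability, gap function, Łojasiewicz inequality, bilevel programming

**AMS Subject Classifications.** 90C15, 90C31, 90C33, 47H05.

## 1 Introduction

Let $\mathcal X\subset\mathbb R^n$ and $\mathcal Y\subset\mathbb R^m$ be nonempty compact convex sets, with $n,m\ge1$. Let $\mathcal K$ be a closed convex cone in a finite dimensional normed space $W$, and let $\xi$ be a random vector with distribution $P$ on $\Xi$. We are concerned with the program

$$
\begin{aligned}
\min_{x\in\mathcal X,\ y}\quad & f(x,y)\\
\text{s.t.}\quad & a+Bx\in \mathbb E_P[F(x,y,\xi)]+\mathcal N_{\Gamma_P(x)}(y),
\end{aligned}\tag{1.1}
$$

where $\mathcal N$ denotes the normal cone and

$$\Gamma_P(x):=\{y\in\mathcal Y:\mathbb E_P[G(x,y,\xi)]\in\mathcal K\}.\tag{1.2}$$

The parameter $\theta=(a,B)\in\mathbb R^m\times\mathbb R^{m\times n}$ gives the intercept and slope of the follower's marginal revenue as a function of the leader's decision $x$. Write $S_P$ for the set of feasible pairs $(x,y)$ and $\vartheta_P$ for the optimal value. How do they change when $P$ is replaced by an approximation $Q$?

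Problem (1.1) is a mathematical program with stochastic quasi-variational inequality constraints in the sense of Zhang, Xu and Zhang [24, Section 5.2], with a constraint set depending on $x$ and $P$. They obtain Hölder estimates without differentiability of the data or reducibility of $\mathcal K$. Their estimate for $|\vartheta_Q-\vartheta_P|$ [24, Theorem 5.2] assumes that the natural map of the follower's problem is a locally Lipschitz homeomorphism at the equilibria.

That hypothesis can fail on an open set of problems. Take $\mathcal X=\mathcal Y=\Gamma_P(x)=[-1,1]$, $F=0$ and $f=y^2$. Whenever $|a|<|B|$, the leader chooses $x=-a/B$, where every $y$ is an equilibrium. At this $x$ the equilibrium set is unstable. The program is nevertheless stable, because the leader can offset a perturbation by moving $x$ slightly. We show that under convexity and monotonicity assumptions such a correction is almost always available, and we determine its size.

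Earlier convergence results for stochastic programs with complementarity constraints rely on constraint qualifications or related regularity conditions [2, 15]. For bilevel programs, convergence can be restored by relaxing or reformulating the follower's problem [14, 18]. Generic regularity is known for sufficiently smooth complementarity constraints [20], for smooth bilevel programs with one leader variable [11, 13], and for tame set-valued mappings [10]. These results need smoothness or tameness, which an expectation of nonsmooth functions need not have. Generic constant perturbations have also been used for a single stochastic problem [1, 6]. They leave an exceptional null set of tilts, and a leader may steer the follower into that set, as in the example above.

Our results hold under Assumption 2.1 below. It asks for a Lipschitz objective and a jointly convex cone system that is Lipschitz in $x$ and satisfies Slater's condition. It also asks that $\mathbb E_P[F]$ be the $y$-block of a continuous monotone mapping of $(x,y)$. The contributions are as follows.

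- For almost every $\theta$ and every $\beta\in(0,1/(n+2))$, both $\mathbb H(S_Q,S_P)$ and $|\vartheta_Q-\vartheta_P|$ are $O(\mathscr D_H(Q,P)^\beta)$, where $\mathscr D_H$ is the pseudometric of [24] (Theorem 4.1). The exponent does not depend on $m$, $\mathcal K$ or $\xi$, and the exceptional set does not depend on $Q$ or $f$.

- For every $n$ there is an instance in which all exponents above $1/(n+2)$ fail on a set of $\theta$ of positive measure (Theorem 4.2). If only $a$ is generic, even continuity can fail (Example 4.1).

- For almost every $\theta$, unrelaxed sample average approximation is consistent. Bilevel programs with a smooth convex follower's objective have a Hölder error bound. The optimistic and pessimistic values coincide when $f$ is concave in $y$ (Section 5).

The geometric antecedent of our proof is the theorem of Ewald, Larman and Rogers [7] and Zalgaller [23]: for almost every subspace, each supporting translate of it touches a given convex body in one point only (see [19, Section 2.3]). Proposition 3.1 is a quantitative counterpart for monotone mappings. The idea of grouping nearly flat segments into convex regions and comparing volumes comes from [7]. We turn this estimate into a Łojasiewicz inequality for a gap function, and then use a subgradient flow and Brouwer's theorem.

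We do not treat nonmonotone followers, general dependence of $\Gamma_P$ on $y$, or the endpoint $\beta=1/(n+2)$.

Section 2 contains the assumptions and background. Section 3 proves the Łojasiewicz inequality, Section 4 the stability results, and Section 5 the applications. Two longer proofs are in the appendix.

## 2 Preliminaries

### 2.1 Notation

Put $\mathcal Z:=\mathcal X\times\mathcal Y$ and $z=(x,y)$. We use Euclidean norms for vectors and the operator norm for $B$. The symbols $\Pi$, $\mathbb H$, $\operatorname{meas}$ and $\mathcal B_W$ denote projection, Hausdorff distance, Lebesgue measure and the closed unit ball of $W$. If $g$ is a convex function plus a quadratic, $\partial g$ is the subdifferential of the former plus the gradient of the latter.

### 2.2 Two results from variational analysis

**Lemma 2.1** (Minty's lemma, see [8]) *Let $\Phi$ be continuous and monotone on a closed convex set $C$, and let $z\in C$. Then $v\in\Phi(z)+\mathcal N_C(z)$ if and only if $\langle\Phi(z')-v,z-z'\rangle\le0$ for all $z'\in C$.*

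**Lemma 2.2** ([4, Chapter III], see also [3]) *Let $g$ be the sum of a proper lower semicontinuous convex function and a quadratic. From each point of $\operatorname{dom}g$ starts a unique locally absolutely continuous curve $\omega(t)$, $t\ge0$, with $-\dot\omega(t)\in\partial g(\omega(t))$ a.e. The function $g(\omega(t))$ is locally absolutely continuous with derivative $-\|\dot\omega(t)\|^2$. For fixed $t$, the point $\omega(t)$ depends continuously on $\omega(0)$.*

### 2.3 Pseudometric and assumptions

The mappings $F:\mathcal Z\times\Xi\to\mathbb R^m$ and $G:\mathcal Z\times\Xi\to W$ are continuous in $z$ and measurable in $\xi$. We consider only probability measures under which $\max_z\|F(z,\xi)\|$ and $\max_z\|G(z,\xi)\|_W$ are integrable. Write $F_Q:=\mathbb E_Q[F(\cdot,\xi)]$ and $G_Q:=\mathbb E_Q[G(\cdot,\xi)]$. As in [24], let

$$\mathscr D_H(Q,P):=\max\Big\{\max_{\mathcal Z}\|F_Q-F_P\|,\ \max_{\mathcal Z}\|G_Q-G_P\|_W\Big\}.$$

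**Assumption 2.1**

(a) *For every $\xi$, $G(\cdot,\xi)$ is $(-\mathcal K)$-convex on $\mathcal Z$. That is, for $z,z'\in\mathcal Z$ and $t\in[0,1]$,*
$$G(tz+(1-t)z',\xi)-tG(z,\xi)-(1-t)G(z',\xi)\in\mathcal K.$$

(b) *$G_P$ is Lipschitz in $x$ uniformly in $y$, and there is $\delta_0>0$ with $\delta_0\mathcal B_W\subset G_P(x,\mathcal Y)-\mathcal K$ for all $x\in\mathcal X$.*

(c) *There is a continuous $F_0:\mathcal Z\to\mathbb R^n$ such that $\Phi:=(F_0,F_P)$ is monotone on $\mathcal Z$.*

(d) *$f$ is Lipschitz on $\mathcal Z$.*

**Example 2.1** Condition (c) is preserved under sums and holds in the following cases.

(i) $F_P$ is monotone and independent of $x$. Take $F_0=0$.

(ii) $F_P=\nabla_y\phi$, where $\phi$ is continuously differentiable and convex in $y$, and $\nabla_x\phi$ is $L$-Lipschitz in $x$. Then $\phi-\frac L2\|x\|^2$ is concave-convex, and $F_0=Lx-\nabla_x\phi$ works.

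(iii) $F_P$ is $\mu$-strongly monotone in $y$ and $L$-Lipschitz in $x$. Take $F_0=L^2x/(4\mu)$.

In particular, (c) covers $F_P(x,y)=F_1(y)+F_2(x)$ with $F_1$ continuous and monotone and $F_2$ of class $C^{1,1}$.

Assumption 2.1 is in force from now on. The next lemma is a form of Robinson's error bound [16].

**Lemma 2.3** *$\Gamma_P$ is Lipschitz on $\mathcal X$ in the Hausdorff distance. If $\mathscr D_H(Q,P)\le\delta_0/2$, then $\Gamma_Q$ has nonempty values and a closed convex graph, and*

$$\sup_{x\in\mathcal X}\mathbb H(\Gamma_Q(x),\Gamma_P(x))\le 2\delta_0^{-1}\operatorname{diam}(\mathcal Y)\,\mathscr D_H(Q,P).$$

**Proof.** By (a), the graph of $\Gamma_Q$ and the set $A:=G_Q(x,\mathcal Y)-\mathcal K$ are closed and convex. Since $\delta_0\mathcal B_W\subset A+\frac{\delta_0}2\mathcal B_W$, separation gives $\frac{\delta_0}2\mathcal B_W\subset A$. In particular $\Gamma_Q(x)\neq\emptyset$.

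Suppose $y\in\mathcal Y$ and $G_Q(x,y)\in b+\mathcal K$ with $b\ne0$. Choose $y'\in\mathcal Y$ with $G_Q(x,y')\in-\delta_0b/(2\|b\|_W)+\mathcal K$. For $t=\|b\|_W/(\|b\|_W+\delta_0/2)$ we have $(1-t)y+ty'\in\Gamma_Q(x)$. Hence

$$\operatorname{dist}(y,\Gamma_Q(x))\le2\delta_0^{-1}\operatorname{diam}(\mathcal Y)\|b\|_W.$$

For $y\in\Gamma_{Q'}(x')$ we may take $b=G_Q(x,y)-G_{Q'}(x',y)$. Doing so for the pairs of measures $(P,P)$, $(Q,P)$ and $(P,Q)$ proves both estimates. □

## 3 A generic Łojasiewicz inequality

Let $C$ be the graph of $\Gamma_P$. We attach a price $p\in\mathbb R^n$ to the leader's decision and work with points $\zeta=(z,v)=(x,y,p,u)$, where $v=(p,u)\in\mathbb R^n\times\mathbb R^m$. Subscripts $x,y,p,u$ denote the blocks of such a vector. Define

$$q(\zeta):=\langle z,v\rangle,\qquad \gamma(\zeta):=\max_{z'\in C}\langle\Phi(z')-v,z-z'\rangle\quad(z\in C),$$

and $\gamma(\zeta):=+\infty$ for $z\notin C$. Thus $\gamma$ is the dual gap function, and $\gamma+q$ is the Fitzpatrick function [9] of $\Phi+\mathcal N_C$. The following properties belong to that theory. Inequality (3.1) is the transportation formula of [5].

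**Lemma 3.1**

(i) *$\gamma\ge0$, with equality if and only if $v\in\Phi(z)+\mathcal N_C(z)$. The function $\gamma+q$ is convex and lower semicontinuous.*

(ii) *For every convex combination,*
$$\gamma\Big(\sum_it_i\zeta_i\Big)\le\sum_it_i\gamma(\zeta_i)+\sum_{i<j}t_it_j\,q(\zeta_i-\zeta_j).\tag{3.1}$$
*Moreover,*
$$q(\zeta-\zeta')\ge-2\gamma(\zeta)-2\gamma(\zeta').\tag{3.2}$$

(iii) *If $(v^*-v,z^*-z)\in\partial\gamma(\zeta)$ and $\zeta^*=(z^*,v^*)$, then $\gamma(\zeta)+\gamma(\zeta^*)\le-q(\zeta^*-\zeta)$.*

**Proof.** Part (i). Taking $z'=z$ gives $\gamma\ge0$, and Lemma 2.1 identifies the zeros. For $z\in C$, $\gamma+q$ is a maximum of affine functions of $\zeta$.

Part (ii). Combine convexity of $\gamma+q$ with the identity $\sum t_iq(\zeta_i)-q(\sum t_i\zeta_i)=\sum_{i<j}t_it_jq(\zeta_i-\zeta_j)$. For (3.2), use $\gamma\ge0$ at the midpoint.

Part (iii). Let $\zeta'=(z',v')$ be a zero of $\gamma$. The subgradient inequality for $\gamma+q$ reads

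$$q(\zeta')\ge\gamma(\zeta)+q(\zeta)+\langle v^*,z'-z\rangle+\langle z^*,v'-v\rangle.$$

Equivalently,

$$\langle v'-v^*,z^*-z'\rangle\le-\gamma(\zeta)-q(\zeta^*-\zeta).$$

Taking $z'=\Pi_C(z^*)$ and $v'=\Phi(z')+t(z^*-z')$ with $t\to\infty$ shows that $z^*\in C$. Now take $v'=\Phi(z')$ and maximize over $z'\in C$. □

In the example of Section 1, the equilibria at the optimal $x$ form a segment, and the leader can break the tie because $B\ne0$. The harmful segments are those along which the leader has no such influence. We now show that they are rare, even in an approximate sense.

For $R\ge1$ and $0<h\le r^2\le1$, with $r>0$, let $\mathcal E_R(h,r)$ be the set of $\theta$ with $\|a\|,\|B\|\le R$ for which there exist $\zeta=(x,y,p,u)$ and $d\in\mathbb R^{2(n+m)}$ such that

$$
\begin{gathered}
\|\zeta\|\le R,\qquad\gamma(\zeta\pm d)\le h,\qquad\|d_y\|=r,\\
\max\{\|d_x\|,\ \|d_u\|,\ \|d_p+B^Td_y\|,\ \|u-a-Bx\|\}\le h/r.
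\end{gathered}\tag{3.3}
$$

**Proposition 3.1** *For each $\tau>0$ there is $c$, depending only on $n,m,R$ and $\tau$, such that*

$$\operatorname{meas}\mathcal E_R(h,r)\le c\,h^{1-\tau}r^{-(n+2)}.$$

The proof is in the appendix.

Let $\Theta_0$ be the set of $\theta$ that belong to $\mathcal E_R(2^{-i},2^{-i\beta})$ for infinitely many $i\in\mathbb N$, for some integer $R$ and some rational $\beta\in(0,1/(n+2))$. Apply Proposition 3.1 with $\tau<1-\beta(n+2)$. The Borel–Cantelli lemma then gives $\operatorname{meas}\Theta_0=0$.

For fixed $\theta$ and $\omega=(x,y,p)$, put

$$g(\omega):=\gamma(x,y,p,a+Bx),\qquad T(\omega):=x+p+B^Ty.$$

By Lemma 3.1 (i), $g(\omega)=0$ implies $(x,y)\in S_P$.

**Theorem 3.1** *Let Assumption 2.1 hold and $\theta\notin\Theta_0$.*

(i) *For each $\beta\in(0,1/(n+2))$ and $M>0$ there is $h_0>0$ such that*
$$\operatorname{dist}(0,\partial g(\omega))\ge\frac{g(\omega)^{1-\beta}}{32(1+\|B\|)}\tag{3.4}$$
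*whenever $\|p\|\le M$ and $0<g(\omega)\le h_0$.*

(ii) *$T$ is injective on $\{g=0\}$.*

**Proof.** Part (i). By increasing $\beta$ and requiring $h_0\le1$, we may assume that $\beta$ is rational. Put $b=1+\|B\|$. Choose $h=2^{-i}$ with $h/4<g(\omega)\le h/2$, and let $r=h^\beta$. Suppose that $g$ has a subgradient at $\omega$ of norm $\sigma\le h/(32br)$.

Let $\zeta=(x,y,p,a+Bx)$. The range of the affine map $\omega\mapsto\zeta$ meets the relative interior of $\operatorname{dom}\gamma=C\times\mathbb R^{n+m}$. The chain rule [17, Theorem 23.9] therefore represents the subgradient as

$$(\Delta_p+B^T\Delta_y,\ \Delta_u,\ \Delta_x),$$

where $\Delta=\zeta^*-\zeta$ and $\zeta^*$ is as in Lemma 3.1 (iii). Since

$$q(\Delta)=\langle\Delta_x,\Delta_p+B^T\Delta_y\rangle+\langle\Delta_y,\Delta_u-B\Delta_x\rangle,\tag{3.5}$$

that lemma gives

$$h/4<\gamma(\zeta)+\gamma(\zeta^*)\le-q(\Delta)\le\sigma^2+b\sigma\|\Delta_y\|.$$

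We have $\sigma^2\le h/8$, so $\|\Delta_y\|>4r$. Put $t=2r/\|\Delta_y\|<1$ and $d=t\Delta/2$. By (3.1),

$$\gamma(\zeta+2d)\le\gamma(\zeta)+t\gamma(\zeta^*)+t(1-t)q(\Delta)\le\gamma(\zeta)-t^2q(\Delta)\le\frac h2+\sigma^2+2b\sigma r\le h.$$

Hence the pair $(\zeta+d,d)$ satisfies (3.3), with an integer $R$ depending only on $\theta$, $M$ and $\mathcal Z$. This is impossible for small $h$, because $\theta\notin\Theta_0$. So every subgradient has norm greater than $h^{1-\beta}/(32b)$, which gives (3.4).

Part (ii). Take two zeros of $g$ with the same value of $T$, and let $\Delta$ be the difference of the corresponding points $\zeta$. Then $\Delta_u=B\Delta_x$ and $\Delta_p+B^T\Delta_y=-\Delta_x$. By (3.2) and (3.5), $0\le q(\Delta)=-\|\Delta_x\|^2$. Thus $\Delta_x$, $\Delta_u$ and $\Delta_p+B^T\Delta_y$ vanish. By (3.1), $\gamma$ vanishes on the segment joining the two points.

If $\Delta_y\ne0$, pieces of this segment satisfy (3.3) for all small $r$ and all $h\le r^2$, contrary to $\theta\notin\Theta_0$. Therefore $\Delta=0$. □

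The next step is Łojasiewicz's classical argument; see [3] for its nonsmooth form.

**Corollary 3.1** *Let $\theta\notin\Theta_0$, $\beta\in(0,1/(n+2))$ and $M>0$. There is $c>0$ such that, for all sufficiently small $h_0$, a continuous map $\mathcal R$ from*

$$\mathcal W:=\{\omega:\|p\|\le M,\ g(\omega)\le h_0\}$$

*into $\{g=0\}$ satisfies $\|\mathcal R(\omega)-\omega\|\le c\,g(\omega)^\beta$.*

**Proof.** Apply Theorem 3.1 with $M+1$, and put $c_1=1/(32(1+\|B\|))$. Start the curve of Lemma 2.2 at $\omega\in\mathcal W$. As long as $\|p\|\le M+1$ and $g>0$, we have almost everywhere

$$-\frac d{dt}g^\beta=\beta g^{\beta-1}\|\dot\omega\|^2\ge\beta c_1\|\dot\omega\|,\qquad \frac d{dt}g\le-c_1^2g^{2-2\beta}.$$

The curve is constant once $g=0$. If $h_0^\beta<\beta c_1$, the first inequality keeps it in the region $\|p\|<M+1$. That inequality also bounds its length after time $t$ by $g(\omega(t))^\beta/(\beta c_1)$. By the second inequality, $g(\omega(t))\to0$ uniformly over starting points in $\mathcal W$. So $\omega(t)$ converges uniformly, and its limit $\mathcal R(\omega)$ has the stated properties. □

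## 4 Stability of the program

We first connect $g$ with the follower's problem. For $z=(x,y)\in\mathcal Z$ define

$$
\begin{aligned}
\hat z&:=(x,\hat y),\qquad\hat y:=\Pi_{\Gamma_P(x)}(y),\\
\operatorname{gap}(z)&:=\max_{y'\in\Gamma_P(x)}\langle F_P(z)-a-Bx,\ y-y'\rangle,\\
e(z,p)&:=\max_{z'\in C}\langle\Phi(z)-(p,a+Bx),\ z-z'\rangle.
\end{aligned}
$$

The map $z\mapsto\hat z$ is continuous by Lemma 2.3. Also, $S_P=\{z\in C:\operatorname{gap}(z)=0\}$ is compact.

**Lemma 4.1** *Fix $\theta$.*

(i) *There is $M_0$ such that every $z\in\mathcal Z$ admits $p$ with $\|p\|\le M_0$ and $e(z,p)\le\operatorname{gap}(z)$.*

(ii) *$g(\hat z,p)\le e(z,p)+\big(\max_{\mathcal Z}\|\Phi\|+\|(p,a+Bx)\|\big)\|z-\hat z\|$.*

**Proof.** Part (i). Let $w=a+Bx-F_P(z)$ and $V(x')=\max_{y'\in\Gamma_P(x')}\langle w,y'\rangle$. By Lemma 2.3, $V$ is concave and Lipschitz on $\mathcal X$, with a constant independent of $z$. It has a concave extension to $\mathbb R^n$ with the same constant, and hence a uniformly bounded supergradient $\nu$ at $x$. Take $p=F_0(z)-\nu$. For $z'\in C$,

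$$\langle\Phi(z)-(p,a+Bx),z-z'\rangle=\langle\nu,x-x'\rangle+\langle w,y'-y\rangle\le V(x)-\langle w,y\rangle=\operatorname{gap}(z).$$

Part (ii). In the definition of $g(\hat z,p)$, split $\hat z-z'=(\hat z-z)+(z-z')$. Then use $\langle\Phi(z'),z-z'\rangle\le\langle\Phi(z),z-z'\rangle$. □

Now consider any continuous $\tilde F:\mathcal Z\to\mathbb R^m$, not necessarily monotone. Consider also any $\tilde\Gamma:\mathcal X\to2^{\mathcal Y}$ with nonempty values and closed convex graph $\tilde C$. Put

$$
\begin{aligned}
\tilde S&:=\{z\in\tilde C:a+Bx\in\tilde F(z)+\mathcal N_{\tilde\Gamma(x)}(y)\},\\
\eta&:=\max\Big\{\max_{\mathcal Z}\|\tilde F-F_P\|,\ \sup_{x\in\mathcal X}\mathbb H(\tilde\Gamma(x),\Gamma_P(x))\Big\}.
\end{aligned}
$$

**Proposition 4.1** *Let $\theta\notin\Theta_0$ and $\beta\in(0,1/(n+2))$. There is $c$, independent of $(\tilde F,\tilde\Gamma)$, such that $\mathbb H(\tilde S,S_P)\le c\,\eta^\beta$.*

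**Proof.** Both sets lie in $\mathcal Z$ and are nonempty by Brouwer's theorem. We may therefore assume that $\eta$ is small.

*Every perturbed pair is near a true one.* Let $z\in\tilde S$. Approximate each $y'\in\Gamma_P(x)$ within $\eta$ by a point of $\tilde\Gamma(x)$. This gives $\operatorname{gap}(z)\le O(\eta)$. Also $\|z-\hat z\|\le\eta$. Lemma 4.1 provides $p$ with $\|p\|\le M_0$ and $g(\hat z,p)=O(\eta)$. Corollary 3.1 then gives $\operatorname{dist}(z,S_P)=O(\eta^\beta)$.

*Every true pair is near a perturbed one.* Let $z^0\in S_P$. By Lemma 4.1 there is a zero $\omega^0=(z^0,p^0)$ of $g$ with $\|p^0\|\le M_0$. Put $t^0=T(\omega^0)$.

Apply Corollary 3.1 with $M=M_0+1+(1+\|B\|)\operatorname{diam}\mathcal Z$. Choose $h_0$ so small that

$$J(\omega):=T(\omega)-T(\mathcal R(\omega))$$

has norm at most one on $\mathcal W$. This set is closed. By Tietze's theorem, followed by projection onto the unit ball, we extend $J$ continuously to the whole space with $\|J\|\le1$.

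For $z\in\tilde C$ and $\|t-t^0\|\le1$, define

$$p=t-x-B^T\hat y,\qquad\omega=(\hat z,p),\qquad v=(p,a+Bx).$$

Then $\|p\|\le M$ and $T(\omega)=t$. The map

$$(z,t)\longmapsto\Big(\Pi_{\tilde C}\big(z-(F_0,\tilde F)(z)+v\big),\ t^0+J(\omega)\Big)$$

is a continuous self-map of a compact convex set. Let $(z,t)$ be a fixed point.

The first component gives $v\in(F_0,\tilde F)(z)+\mathcal N_{\tilde C}(z)$. Testing this inclusion with points that have the same $x$ shows that $z\in\tilde S$. Since each point of $C$ is within $\eta$ of $\tilde C$, the inclusion also gives $e(z,p)\le O(\eta)$. By Lemma 4.1 (ii), $g(\omega)=O(\eta)$, so $\omega\in\mathcal W$ for small $\eta$.

The second component now reads $T(\mathcal R(\omega))=t^0$. Theorem 3.1 (ii) forces $\mathcal R(\omega)=\omega^0$. Consequently

$$\|z-z^0\|\le\eta+\|\omega-\mathcal R(\omega)\|=O(\eta^\beta).$$

None of the constants depends on $z^0$. □

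We can now state the main result.

**Theorem 4.1** *Let Assumption 2.1 hold. There is a Lebesgue null set $\Theta_0$, independent of $f$, with the following property. For each $\theta\notin\Theta_0$ and $\beta\in(0,1/(n+2))$ there is $c>0$ such that*

(i) *$\operatorname{dist}(z,S_P)\le c\operatorname{gap}(z)^\beta$ for all $z\in C$;*

(ii) *for every $Q$ with $\mathscr D_H(Q,P)\le\delta_0/2$,*
$$\mathbb H(S_Q,S_P)+|\vartheta_Q-\vartheta_P|\le c\,\mathscr D_H(Q,P)^\beta.\tag{4.1}$$

**Proof.** Part (i). For small values of the gap, combine Lemma 4.1 with Corollary 3.1. For the other values, enlarge $c$.

Part (ii). Lemma 2.3 and Proposition 4.1 bound the Hausdorff distance. The bound for the optimal values follows because $f$ is Lipschitz. □

**Remark 4.1** Some quasi-variational constraints reduce to (1.1). Suppose that the follower's set is $\kappa(y)+\Gamma_P(x)$ for a contraction $\kappa$ of $\mathbb R^m$, and that $f$ and $F$ are defined for all $y$. The substitution $y'=y-\kappa(y)$ is bi-Lipschitz and turns the normal cone into $\mathcal N_{\Gamma_P(x)}(y')$. Theorem 4.1 applies if Assumption 2.1 holds after this substitution.

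The threshold $1/(n+2)$ cannot be raised, even for the optimal value.

**Theorem 4.2** *For each $n\ge1$ there is an instance satisfying Assumption 2.1, with $m=n+2$, $\mathcal K=\mathbb R_+$ and constant $F$, that has the following property. For every $\theta$ in a set of positive measure, there are infinitely many $k$ and probability measures $Q_k$ such that*

$$\mathscr D_H(Q_k,P)\le2^{1-k(n+2)},\qquad\vartheta_P-\vartheta_{Q_k}\ge2^{-k-1}k^{-2}.$$

*For these $\theta$, (4.1) fails for every $\beta>1/(n+2)$.*

The construction is in the appendix. The leader can make $n$ of the follower's choices exactly indifferent. Among the many ways of doing so, one makes a further choice almost indifferent.

We close this section by showing that genericity of $B$ is needed. The construction follows the idea of Kaufman's singular map [12].

**Example 4.1** Let $n=5$, $m=2$ and $B=0$. Let $\mathcal X$ be the unit ball and $\Gamma_P\equiv\mathcal Y=[-1,1]^2$. Fix a large integer $M$ and put $\rho=M^{-9/20}$.

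Start with a unit square in the plane, with center $c_0$. To form generation $k\ge1$, divide each square of generation $k-1$ into $M^2$ equal squares. Shrink each of these about its center by the factor $1-2^{-k}$. The limit set $A$ is compact, is nowhere dense and has positive area.

Assign $\mathcal X$ to the initial square. Assign to each square $I$ of generation $k$ a ball of radius $\rho^k$ and center $x_I$, so that the balls of siblings are disjoint and lie in the concentric half of their parent's ball. This is possible for large $M$, since $\rho^{-5}=M^{9/4}$. Let $\chi:\mathbb R^5\to[0,1]$ be smooth, supported in the unit ball and equal to one on the half ball. Writing $c_I$ for the center of $I$ and $I^-$ for its parent, set

$$F_2(x)=c_0+\sum_{k\ge1}\ \sum_{I\text{ of generation }k}(c_I-c_{I^-})\,\chi\big((x-x_I)/\rho^k\big).$$

The $k$th term has $C^2$ norm $O(M^{-k}\rho^{-2k})=O(M^{-k/10})$, so $F_2\in C^2$. The compact set $F_2(\mathcal X)$ contains $A$ and is contained in the union of $A$ and the segments $[c_{I^-},c_I]$. By Baire's theorem it has empty interior.

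Take $F=F_2(x)+\xi$ and $f=\|y\|_\infty$, and let $P$ be the Dirac measure at $0$. Assumption 2.1 holds with a trivial cone constraint. If $Q$ is the Dirac measure at $\xi$, then $\vartheta_Q=0$ when $a-\xi\in F_2(\mathcal X)$, and $\vartheta_Q=1$ otherwise. Thus the optimal value is discontinuous at $P$ for every $a\in A$.

## 5 Applications

### 5.1 Sample average approximation

Let $P_N$ be the empirical measure of $N$ independent samples from $P$.

**Theorem 5.1** *Let Assumption 2.1 hold and $\theta\notin\Theta_0$.*

(i) *With probability one, $\mathbb H(S_{P_N},S_P)\to0$ and $\vartheta_{P_N}\to\vartheta_P$, and every cluster point of optimal solutions of the sampled programs solves (1.1).*

(ii) *Suppose also that $F$ and $G$ are square integrable at some $z$ and are Lipschitz in $z$ with a square integrable modulus. Then, for every $\beta\in(0,1/(n+2))$,*
$$\mathbb H(S_{P_N},S_P)+|\vartheta_{P_N}-\vartheta_P|=O_p(N^{-\beta/2}).$$

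**Proof.** The uniform law of large numbers gives $\mathscr D_H(P_N,P)\to0$ with probability one. Under the conditions of (ii), the functional central limit theorem gives $\mathscr D_H(P_N,P)=O_p(N^{-1/2})$. Both results can be found in [21]. Apply (4.1). A cluster point of optimal solutions then lies in the closed set $S_P$ and has objective value $\vartheta_P$. □

Theorem 4.2 concerns general perturbations, so we do not claim that the sampling rate in (ii) is optimal.

### 5.2 Bilevel programs and tie breaking

Suppose that $F_P=\nabla_y\phi$ as in Example 2.1 (ii). Then (1.1) is a bilevel program, and the follower's loss at $z\in C$ is

$$\ell(z):=\phi(x,y)-\langle a+Bx,y\rangle-\min_{y'\in\Gamma_P(x)}\{\phi(x,y')-\langle a+Bx,y'\rangle\}.$$

The following error bound requires no growth condition on $\phi$.

**Theorem 5.2** *Let Assumption 2.1 hold with $\Phi$ as in Example 2.1 (ii). For $\theta\notin\Theta_0$ and $\beta\in(0,1/(n+2))$ there is $c$ such that*

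$$\operatorname{dist}(z,S_P)\le c\,\ell(z)^\beta\qquad\text{for all }z\in C.$$

*For all sufficiently large $\mu$, the minimizers of $f+\mu\ell^\beta$ over $C$ are exactly the solutions of (1.1).*

**Proof.** Fix $z\in C$, and put $u=a+Bx$ and $\phi_L=\phi-\frac L2\|x\|^2$. Since $\phi_L$ is concave-convex, for $z'\in C$ we have

$$\langle\Phi(z'),z-z'\rangle\le\phi_L(x',y)-\phi_L(x,y')\le\phi(x,y)-\phi(x,y')-\langle F_0(z),x'-x\rangle.$$

The function $V(x')=\min_{y'\in\Gamma_P(x')}\{\phi(x,y')-\langle u,y'\rangle\}$ is convex and Lipschitz, uniformly in $z$. So it has a uniformly bounded subgradient $\nu$ at $x$, and

$$\phi(x,y')-\langle u,y'\rangle\ge V(x)+\langle\nu,x'-x\rangle\qquad(z'\in C).$$

With $p=F_0(z)+\nu$, the two displays give $g(z,p)\le\ell(z)$. Corollary 3.1 yields the error bound for small $\ell(z)$, and enlarging $c$ covers the other values. The last assertion holds whenever $\mu$ exceeds $c$ times the Lipschitz constant of $f$. □

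Finally, we return to general $F$. Formulation (1.1) lets the leader select among the equilibria. For generic mixed extensions of bimatrix games, von Stengel and Zamir [22] showed that this privilege does not affect the leader's value. The same is true here when $f$ is concave in $y$, for instance affine.

**Theorem 5.3** *Let Assumption 2.1 hold and let $f(x,\cdot)$ be concave for every $x$. For $\theta\notin\Theta_0$,*

$$\inf_{x\in\mathcal X}\ \max\{f(x,y):(x,y)\in S_P\}=\vartheta_P.$$

**Proof.** The left side is at least $\vartheta_P$. Let $(x^0,y^0)$ solve (1.1), and let $b$ be a supergradient of $f(x^0,\cdot)$ at $y^0$. Apply Proposition 4.1 with $\tilde F=F_P-tb$ and $\tilde\Gamma=\Gamma_P$. It provides perturbed feasible pairs $(x^t,y^t)\to(x^0,y^0)$ as $t\downarrow0$.

Let $(x^t,y)\in S_P$. Monotonicity of $F_P(x^t,\cdot)+\mathcal N_{\Gamma_P(x^t)}$ gives $\langle b,y^t-y\rangle\ge0$. Hence, uniformly over such $y$,

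$$f(x^t,y)\le\vartheta_P+\langle b,y-y^0\rangle+o(1)\le\vartheta_P+\langle b,y^t-y^0\rangle+o(1)=\vartheta_P+o(1).\qquad\square$$

## References

[1] F. Areces, J. C. Duchi and M. Sommers, Random tilts to find stationary points in stochastic convex optimization, arXiv:2609.17798, 2026.

[2] S. Birbil, G. Gürkan and O. Listes, Solving stochastic mathematical programs with complementarity constraints using simulation, *Mathematics of Operations Research*, Vol. 31, pp. 739-760, 2006.

[3] J. Bolte, A. Daniilidis, O. Ley and L. Mazet, Characterizations of Łojasiewicz inequalities: subgradient flows, talweg, convexity, *Transactions of the American Mathematical Society*, Vol. 362, pp. 3319-3363, 2010.

[4] H. Brézis, *Opérateurs Maximaux Monotones et Semi-groupes de Contractions dans les Espaces de Hilbert*, North-Holland, 1973.

[5] R. S. Burachik, C. A. Sagastizábal and B. F. Svaiter, ε-Enlargements of maximal monotone operators: theory and applications. In: *Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods*, pp. 25-43, Kluwer, 1999.

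[6] D. Davis, D. Drusvyatskiy and L. Jiang, Asymptotic normality and optimality in nonsmooth stochastic approximation, arXiv:2301.06632, 2023.

[7] G. Ewald, D. G. Larman and C. A. Rogers, The directions of the line segments and of the r-dimensional balls on the boundary of a convex body in Euclidean space, *Mathematika*, Vol. 17, pp. 1-20, 1970.

[8] F. Facchinei and J. S. Pang, *Finite-Dimensional Variational Inequalities and Complementarity Problems*, Springer, 2003.

[9] S. Fitzpatrick, Representing monotone operators by convex functions, *Proceedings of the Centre for Mathematical Analysis, Australian National University*, Vol. 20, pp. 59-65, 1988.

[10] A. D. Ioffe, A Sard theorem for tame set-valued mappings, *Journal of Mathematical Analysis and Applications*, Vol. 335, pp. 882-901, 2007.

[11] H. Th. Jongen and V. Shikhman, Bilevel optimization: on the structure of the feasible set, *Mathematical Programming*, Vol. 136, pp. 65-89, 2012.

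[12] R. Kaufman, A singular map of a cube onto a square, *Journal of Differential Geometry*, Vol. 14, pp. 593-594, 1979.

[13] R. Ke, W. Yao, J. J. Ye and J. Zhang, Generic property of the partial calmness condition for bilevel programming problems, *SIAM Journal on Optimization*, Vol. 32, pp. 604-634, 2022.

[14] M. B. Lignola and J. Morgan, Stability of regularized bilevel programming problems, *Journal of Optimization Theory and Applications*, Vol. 93, pp. 575-596, 1997.

[15] Y. Liu, H. Xu and G. H. Lin, Stability analysis of two stage stochastic mathematical programs with complementarity constraints via NLP-regularization, *SIAM Journal on Optimization*, Vol. 21, 2011.

[16] S. M. Robinson, An application of error bounds for convex programming in a linear space, *SIAM Journal on Control*, Vol. 13, pp. 271-273, 1975.

[17] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.

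[18] J. O. Royset, On stability in optimistic bilevel optimization, arXiv preprint, 2024.

[19] R. Schneider, *Convex Bodies: The Brunn–Minkowski Theory*, second edition, Cambridge University Press, 2014.

[20] S. Scholtes and M. Stöhr, How stringent is the linear independence assumption for mathematical programs with complementarity constraints?, *Mathematics of Operations Research*, Vol. 26, pp. 851-863, 2001.

[21] A. Shapiro, D. Dentcheva and A. Ruszczyński, *Lectures on Stochastic Programming: Modeling and Theory*, SIAM, 2009.

[22] B. von Stengel and S. Zamir, Leadership games with convex strategy sets, *Games and Economic Behavior*, Vol. 69, pp. 446-457, 2010.

[23] V. A. Zalgaller, k-dimensional directions singular for a convex body F in Rⁿ, *Zapiski Nauchnykh Seminarov LOMI*, Vol. 27, pp. 67-72, 1972.

[24] J. Zhang, H. Xu and L. Zhang, Quantitative stability analysis of stochastic quasi-variational inequality problems and applications, *Mathematical Programming*, Vol. 165, pp. 433-470, 2017.

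## Appendix

**Proof of Proposition 3.1.** Put $\varepsilon=\sqrt h$ and $\delta=h/r$. Then $\delta\le\varepsilon\le r\le1$ and $\delta r=\varepsilon^2=h$. All parameters $\theta$ below satisfy $\|a\|,\|B\|\le R$.

For $\zeta=(x,y,p,u)$ write

$$\zeta_w=(x,u),\qquad\zeta_\pi=(p,y),\qquad j(\zeta)=\zeta_w+\zeta_\pi,\qquad\alpha(\zeta)=u-a-Bx.$$

Then $q(\zeta)=\langle\zeta_w,\zeta_\pi\rangle$ and $\|\zeta\|^2=\|j(\zeta)\|^2-2q(\zeta)$. For any $d$ and $\Delta$,

$$\langle d_y,\alpha(\zeta+\Delta)-\alpha(\zeta)\rangle=\langle d_\pi,\Delta_w\rangle-\langle d_p+B^Td_y,\Delta_x\rangle.\tag{A.1}$$

Let $\mathbb L=\varepsilon(n+m)^{-1/2}\mathbb Z^{n+m}$. Every point of $\mathbb R^{n+m}$ is within $\varepsilon/2$ of this lattice. For $\lambda\ge1$ and $s\in\mathbb L$, let $\mathcal C_\lambda(s)$ be the compact set of pairs $(\zeta,d)$ satisfying

$$\gamma(\zeta\pm d)\le\lambda h,\quad\|\zeta\|\le\lambda,\quad\|d_w\|\le\lambda\delta,\quad\|d_\pi\|\le\lambda r,\quad\|j(\zeta)-s\|\le\lambda\varepsilon.$$

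We call such a pair a *chord* with endpoints $\zeta\pm d$. If $\mathcal C_\lambda(s)\ne\emptyset$, define the symmetric convex set

$$N_\lambda(s)=\operatorname{conv}\{d_\pi:(\zeta,d)\in\mathcal C_\lambda(s)\},$$

and let $\nu_\lambda(s)$ be the number of lattice points within $\varepsilon$ of it. These objects do not depend on $\theta$.

In Steps 1–3, implied constants depend only on $n,m,R$ and $\lambda$. There are $O(\varepsilon^{-n-m})$ points $s$ with $\mathcal C_\lambda(s)\ne\emptyset$, and for each of them $1\le\nu_\lambda(s)=O(\varepsilon^{-n-m})$.

Say that $\theta$ *marks $s$ at level $\lambda$* if some $(\zeta,d)\in\mathcal C_\lambda(s)$ satisfies

$$\|d_y\|\ge r/\lambda,\quad\|d_p+B^Td_y\|\le\lambda\varepsilon,\quad\|\alpha(\zeta)\|\le\lambda\varepsilon,\quad|\langle d_y,\alpha(\zeta)\rangle|\le\lambda h.$$

The set of such $\theta$ is compact, and so is $\mathcal E_R(h,r)$. By (3.3), each $\theta\in\mathcal E_R(h,r)$ marks some point at level $\lambda_0:=R+2$.

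*Step 1: nearby chords span a nearly flat set.* Let $(\zeta,d),(\zeta',d')\in\mathcal C_\lambda(s)$ and $\Delta=\zeta-\zeta'$. Since $q(d)$ and $q(d')$ are $O(h)$, (3.1) shows that $\gamma(\zeta)$ and $\gamma(\zeta')$ are $O(h)$. By (3.2),

$$\|\Delta\|^2=\|j(\Delta)\|^2-2q(\Delta)=O(h).$$

Applying (3.2) to $\zeta\pm d$ and $\zeta'$ gives

$$-O(h)\le q(\Delta\pm d)=q(\Delta)+q(d)\pm\langle d_w,\Delta_\pi\rangle\pm\langle\Delta_w,d_\pi\rangle.$$

The first three terms on the right are $O(h)$, and both signs are allowed. We conclude that

$$\|\zeta-\zeta'\|=O(\varepsilon),\qquad\langle\zeta_w-\zeta'_w,d_\pi\rangle=O(h).\tag{A.2}$$

The same holds with $d'$ in place of $d$. Moreover, $\langle d_w,d'_\pi\rangle$ and $\langle d'_w,d_\pi\rangle$ are $O(\delta r)=O(h)$. So $q$ is $O(h)$ on the difference of any two endpoints. By (3.1),

$$\gamma=O(h)\text{ on the convex hull of all endpoints of chords in }\mathcal C_\lambda(s).\tag{A.3}$$

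*Step 2: the measure of a mark.* Suppose $\varepsilon\le r/(4\lambda)$. We claim that

$$\operatorname{meas}\{\theta:\theta\text{ marks }s\text{ at level }\lambda\}=O\big(\nu_\lambda(s)\,\varepsilon^{n+m}h\,r^{-n-2}\big).\tag{A.4}$$

Fix the center $\zeta^0$ of one chord in $\mathcal C_\lambda(s)$. If $\theta$ marks $s$ through $(\zeta,d)$, then (A.1) and (A.2) give $\alpha(\zeta^0)=O(\varepsilon)$ and $\langle d_y,\alpha(\zeta^0)\rangle=O(h)$.

At least $r/(2\lambda\varepsilon)$ lattice points lie within $\varepsilon$ of the segment $[d_\pi/2,d_\pi]$. Each such point $e=(e_p,e_y)$ is counted by $\nu_\lambda(s)$, has $\|e_y\|\ge r/(4\lambda)$, and satisfies

$$e_p+B^Te_y=O(\varepsilon),\qquad\alpha(\zeta^0)=O(\varepsilon),\qquad\langle e_y,\alpha(\zeta^0)\rangle=O(h).$$

Fix $e$ with $\|e_y\|\ge r/(4\lambda)$. The first condition confines $B$ to a set of measure $O((\varepsilon/r)^n)$. For fixed $B$, the other two confine $a$ to a ball of radius $O(\varepsilon)$ and a slab of width $O(h/r)$. Summing over $e$ and dividing by the multiplicity $r/(2\lambda\varepsilon)$ bounds the measure by

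$$O\Big(\frac\varepsilon r\cdot\nu_\lambda(s)\cdot\Big(\frac\varepsilon r\Big)^n\cdot\varepsilon^{m-1}\frac hr\Big),$$

which is (A.4).

*Step 3: marks spread.* We claim that there are $\lambda'\ge\lambda$, depending only on $n,m,R,\lambda$, and $c_0>0$, depending only on $n+m$, with the following property. If $\theta$ marks $s$ at level $\lambda$, then it marks at least $c_0\nu_\lambda(s)$ points at level $\lambda'$.

Let $(\zeta,d)$ be the marking chord, and let $e\in\mathbb L$ be within $\varepsilon$ of $\frac12N_\lambda(s)$. Choose a convex combination $(\zeta',d')$ of chords in $\mathcal C_\lambda(s)$ with $\|e-d'_\pi/2\|\le\varepsilon$. Put

$$\zeta''=\tfrac12(\zeta+\zeta'+d').$$

The points $\zeta''\pm d/2$ lie in the convex hull in (A.3), so $\gamma(\zeta''\pm d/2)=O(h)$. Also $\|\zeta''\|=O(1)$ and $j(\zeta'')=s+e+O(\varepsilon)$. By (A.2) and $\|d'_w\|\le\lambda\delta$,

$$\zeta''_w-\zeta_w=O(\varepsilon),\qquad\langle\zeta''_w-\zeta_w,d_\pi\rangle=O(h).$$

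Hence $\alpha(\zeta'')=O(\varepsilon)$, and (A.1) gives $\langle d_y,\alpha(\zeta'')\rangle=O(h)$. So $\theta$ marks $s+e$ through $(\zeta'',d/2)$ at a suitable level $\lambda'$.

It remains to count the points $e$. Given a lattice point $e'$ within $\varepsilon$ of some $b\in N_\lambda(s)$, choose $e\in\mathbb L$ nearest to $b/2$. Then $\|e'-2e\|\le2\varepsilon$, so the map $e'\mapsto e$ has bounded multiplicity. The claim follows.

*Step 4: choice of a level.* Fix an integer $K\ge(n+m)/(2\tau)$, and define $\lambda_{k+1}=\lambda_k'$ for $0\le k<K$. From now on, constants depend only on $n,m,R$ and $K$.

If $\varepsilon>r/(4\lambda_K)$, then $h^{1-\tau}r^{-n-2}\ge(\varepsilon/r)^2$ is bounded below, and the proposition is trivial. So assume $\varepsilon\le r/(4\lambda_K)$.

Let $\theta\in\mathcal E_R(h,r)$. By Step 3, it marks some point at every level $\lambda_k$. Let $M_k$ be the largest value of $\nu_{\lambda_k}(s)$ over the points that it marks at that level. Since $M_0\ge1$ and $M_K\le c\,\varepsilon^{-n-m}$, there is $k<K$ with

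$$M_{k+1}\le\Lambda M_k,\qquad\Lambda:=(c\,\varepsilon^{-n-m})^{1/K}=O(h^{-\tau}).$$

By Step 3, at least $c_0M_k$ points are marked at level $\lambda_{k+1}$, and each has $\nu_{\lambda_{k+1}}\le\Lambda M_k$. Therefore

$$\sum_{i=1}^K\ \sum_{s\text{ marked by }\theta\text{ at level }\lambda_i}\frac1{\nu_{\lambda_i}(s)}\ \ge\ \frac{c_0}\Lambda.$$

Integrate over $\theta\in\mathcal E_R(h,r)$. By (A.4), each of the $O(\varepsilon^{-n-m})$ pairs $(i,s)$ contributes $O(\varepsilon^{n+m}hr^{-n-2})$. Thus $\operatorname{meas}\mathcal E_R(h,r)=O(\Lambda hr^{-n-2})$, as required. □

**Proof of Theorem 4.2.** *Step 1: the instance.* For $k\ge1$, let $D_k$ be the set of odd multiples of $2^{-k}$ in $(0,1)$. Give each point of $D_k$ the weight $r_k=2^{-k}k^{-2}$. The total weight is $\pi^2/12<1$. Define

$$\psi(s)=\sum_{k\ge1}\sum_{\sigma\in D_k}r_k(s-\sigma)_+,\qquad\psi^*(t)=\max_{s\in[0,1]}\{st-\psi(s)\}.$$

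For $\sigma\in D_k$, the interval $I_\sigma=\partial\psi(\sigma)\subset[0,1]$ has length $r_k$, and $\psi^*$ is affine on it with slope $\sigma$. These intervals have disjoint interiors. Let $E$ be the complement in $\mathbb R$ of the union of those interiors. On $\mathbb R^{n+1}$, let $\Psi$ and $\Psi^*$ denote the coordinatewise sums of $\psi$ and $\psi^*$.

For $\xi=(\bar y,\kappa)\in\Xi:=[0,1]^{n+1}\times[0,1]$, put

$$\Psi^*_\xi(y')=\max_{s\in[0,1]^{n+1}}\Big[\langle s,y'\rangle-\max\{\Psi(s),\ \langle s,\bar y\rangle-\Psi^*(\bar y)+\kappa\}\Big].$$

This function is convex and Lipschitz in $y'$, and $\Psi^*-\kappa\le\Psi^*_\xi\le\Psi^*$. Write $y=(y_0,y')$ with $y'=(y_1,\dots,y_{n+1})$, and take

$$
\begin{gathered}
\mathcal X=[0,1]^n,\qquad\mathcal Y=[-2,n+3]\times[0,1]^{n+1},\qquad\mathcal K=\mathbb R_+,\\
F=(1,0,\dots,0),\qquad G=y_0-\Psi^*_\xi(y'),\qquad f=-\min_{1\le i\le n+1}\operatorname{dist}(y_i,E).
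\end{gathered}
$$

Let $P$ be the Dirac measure at $(0,0)$. Assumption 2.1 holds. The Dirac measure $Q$ at $(\bar y,\kappa)$ satisfies $\mathscr D_H(Q,P)\le\kappa$.

Write $a+Bx=(u_0,u')$. If $u_0<1$, the follower under $Q$ sets $y_0=\Psi^*_\xi(y')$ and minimizes

$$\Psi^*_\xi(y')-\langle s(x),y'\rangle\quad\text{over }[0,1]^{n+1},\qquad s(x):=u'/(1-u_0).$$

Restrict $\theta$ to a small fixed box around the parameter for which $u_0=0$ and $u'=(x,1/2)$. Then $x\mapsto(s_1(x),\dots,s_n(x))$ is $C^1$-close to the identity. It is therefore uniformly bi-Lipschitz, and its image contains $[1/4,3/4]^n$. Fix all rows of $(a,B)$ except the last, $(a_{n+1},b)$, and choose that row uniformly at random from its box.

*Step 2: the true value.* Suppose $f<0$ at a point of $S_P$. Then each $y_i$ with $i\ge1$ is interior to some $I_\sigma$, so all $n+1$ coordinates of $s(x)$ are dyadic. Only countably many $x$ make the first $n$ coordinates dyadic. With probability one, none of them makes the last coordinate dyadic. Thus $\vartheta_P=0$ almost surely.

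*Step 3: near ties.* Let $k$ be large and $\delta=2^{-k(n+1)}$. For $\sigma\in(D_k\cap[1/4,3/4])^n$, let $x^\sigma$ solve $s_i(x^\sigma)=\sigma_i$ for $i\le n$. The number of these points has order $2^{kn}$, and their mutual distances are at least a constant times $2^{-k}$.

Let $A_\sigma$ be the event that $\operatorname{dist}(s_{n+1}(x^\sigma),D_k)\le\delta$. Integrating in $a_{n+1}$ shows that its probability has exact order $2^k\delta=2^{-kn}$.

For $\sigma\ne\sigma'$, use $U=a_{n+1}+\langle b,x^\sigma\rangle$ and $b$ as variables. The event $A_\sigma$ confines $U$ to a set of measure $O(2^k\delta)$. Choose a coordinate $i$ with $\Delta:=|x_i^{\sigma'}-x_i^\sigma|\ge c2^{-k}$. Given $U$ and the other coordinates of $b$, the event $A_{\sigma'}$ confines $b_i$ to $O(1+2^k\Delta)$ intervals of length $O(\delta/\Delta)$. Their total length is $O(2^k\delta)$. Hence $A_\sigma\cap A_{\sigma'}$ has probability $O(2^{-2kn})$.

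So the number of events $A_\sigma$ that occur has mean bounded below and second moment bounded above. By the Cauchy–Schwarz inequality, some $A_\sigma$ occurs with probability at least $c>0$, uniformly in large $k$ and in the fixed rows. By Fatou's lemma and Fubini's theorem, there is a set of $\theta$ of positive measure on which this happens for infinitely many $k$ and $\vartheta_P=0$.

*Step 4: the perturbation.* Suppose $A_\sigma$ occurs, and put $s=s(x^\sigma)$. Let $\sigma_{n+1}\in D_k$ be within $\delta$ of $s_{n+1}$. Let $\bar y_i$ be the midpoint of $I_{\sigma_i}$ for $1\le i\le n+1$, and set

$$\kappa=\Psi(s)+\Psi^*(\bar y)-\langle s,\bar y\rangle\ge0.$$

The first $n$ coordinates contribute zero to $\kappa$. The last contributes at most $\delta$ times the total weight of the dyadic points within $\delta$ of $\sigma_{n+1}$. Since $\delta\le2^{-k-1}$, these points are $\sigma_{n+1}$ itself and at most $2^{j-k}$ points of $D_j$ for each $j>k$. Therefore

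$$\kappa\le\delta\,2^{-k}\sum_{j\ge k}j^{-2}\le2^{1-k(n+2)}.$$

Let $Q_k$ be the Dirac measure at $\xi=(\bar y,\kappa)$. By definition, $\Psi^*_\xi(y')\ge\langle s,y'\rangle-\Psi(s)$ for all $y'$, while

$$\Psi^*_\xi(\bar y)\le\Psi^*(\bar y)-\kappa=\langle s,\bar y\rangle-\Psi(s).$$

So $\bar y$ is optimal for the follower at $x^\sigma$ under $Q_k$. It follows that $\vartheta_{Q_k}\le-r_k/2$, which proves the theorem. □
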